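# Optimizing Black-box Metrics on a Reused Validation Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much validation data is needed when a black-box metric is evaluated on adaptively chosen models. The metric is an arbitrary function of a batch of $m$ examples, known only to move by at most $1/m$ when one example changes. We show that $\tilde O(m+\alpha^{-2})$ examples suffice to track the best model to accuracy $\alpha$, whichever optimizer proposes the models. Up to logarithmic factors, this is the cost of evaluating one fixed model. The result follows from a general principle: statistics that tolerate $s$ corrupted examples can be evaluated adaptively $s$ times for essentially the price of one evaluation. We also give a polynomial-time method that reports all $Q$ metric values from $\tilde O(\sqrt Q/\alpha)$ examples when $Q$ is large. This rate is optimal, and improves the $\sqrt Q/\alpha^2$ rate given by differential privacy for nonlinear queries. A gap remains for intermediate $Q$.

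## 1. Introduction

We consider a learner that tunes a model by repeatedly evaluating a metric on a validation set. The metric need not be an average of per-example losses, and its formula may be unavailable. Ranking metrics, fairness metrics and the value of a downstream decision are typical cases.

Jiang et al. (2020) optimize such metrics by probing them at many perturbations of the current model. A main motivation is the setting where the training data is noisy and only a small clean validation set is available. Their analysis, however, treats each probe as an evaluation of the target metric. When the probes are computed on a validation set, later models depend on that set, and the optimizer can overfit it. How small can the validation set be?

For decomposable metrics, this is the statistical query problem of adaptive data analysis. For general metrics, the standard protection is differential privacy. It needs about $\sqrt Q/\alpha^2$ examples to report $Q$ values, and about $\alpha^{-5/2}$ to track the best model. It works by preventing the validation set from becoming biased.

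Our strategy is to let the validation set become biased and then repair it. We prove that a biased set still contains many batches on which every submitted metric is accurate. These batches can be located by online learning, with occasional corrections from a second set. The second set is consulted less and so is less biased, and the construction can be iterated.

The contributions of this paper are:

1. An isoperimetric inequality that counts the good batches in a sample, with no dependence on the batch size (Lemma 2).
2. A method that evaluates $Q$ adaptively chosen statistics, each tolerating $s$ corruptions among $m$ examples, from $\tilde O(m+m\sqrt{Q/s})$ examples (Theorem 1).
3. A polynomial-time method, based on adaptive linear surrogates, whose sample size is optimal for large $Q$ (Theorem 2).
4. The optimal validation size, up to logarithms, for tracking the best model under bounded-difference metrics (Theorems 3 and 4).

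**Table 1.** Validation size for bounded-difference metrics with $m\le\alpha^{-2}$, ignoring logarithms.

| Task | Differential privacy | This paper | Lower bound |
|---|---|---|---|
| Track the best model | $\alpha^{-5/2}$ | $\alpha^{-2}$ | $\alpha^{-2}$ |
| Report $Q\le\alpha^{-1}$ values | $\sqrt Q\,\alpha^{-2}$ | $\alpha^{-2}$ | $\alpha^{-2}$ |
| Report $\alpha^{-1}<Q<\alpha^{-6}$ values | $\sqrt Q\,\alpha^{-2}$ | $\min\{\sqrt Q\,\alpha^{-3/2},\alpha^{-4}\}$ | $\alpha^{-2}+\sqrt Q/\alpha$ |
| Report $Q\ge\alpha^{-6}$ values | $\sqrt Q\,\alpha^{-2}$ | $\sqrt Q/\alpha$ | $\sqrt Q/\alpha$ |

## 2. Related Work

Methods for black-box metrics usually assume a low-dimensional representation. Jiang et al. (2020) write the metric as a monotonic function of a few surrogates plus a slack. Hiranandani et al. (2021) write it as a function of the confusion matrix. We assume no such representation and place no restriction on the optimizer.

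Dwork et al. (2015a,b) introduced differential privacy as a tool for reusing data. Bassily et al. (2016) obtained the $\tilde O(\sqrt Q/\alpha^2)$ bound for statistical and low-sensitivity queries. Applied to an average over batches, it gives $\tilde O(m+\sqrt Q/\alpha^2)$ in our setting. Their queries take the entire sample as input, whereas our validation set may be larger than one batch.

Steinke and Ullman (2015) proved an $\Omega(\sqrt Q/\alpha)$ lower bound. Stronger lower bounds hold when answers must also be accurate on the sample (Nissim et al., 2018; Lyu and Talwar, 2024), and our answers need not be. The gap for statistical queries is the question taken up by Gribelyuk et al. (2026). Our subject is nonlinear queries, and we claim no priority for the decomposable special case.

Tracking the best model is the leaderboard problem of Blum and Hardt (2015), who achieved error $\tilde O(n^{-1/3})$ from $n$ examples. Hardt (2017) improved this to $\tilde O(n^{-2/5})$, and Allouah and Duchi (2026) study leaderboards with several criteria. These works concern averages of losses. We obtain $\tilde O(n^{-1/2})$ for all bounded-difference metrics, once $n$ exceeds $m$ by a polylogarithmic factor.

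The model closest to ours is that of Feldman and Steinke (2017), who evaluate $Q$ arbitrary estimators on $m$ examples from $\tilde O(m\sqrt Q)$ examples; see also Blanc (2023). This is the case $s=1$ of Theorem 1.

Several of our ingredients are known. We use subsample-and-aggregate (Nissim et al., 2007), multiplicative weights (Littlestone and Warmuth, 1994), and the charging of privacy loss to rare outcomes (Hardt and Rothblum, 2010; Cohen and Lyu, 2023). We check guesses against held-out data as in Dwork et al. (2015b) and Rogers et al. (2020). We turn robust statistics into low-sensitivity ones as in Hopkins et al. (2023) and Asi et al. (2023). Lemma 2 is proved by the induction method of Talagrand (1995), and Lemma 5 by a variant of the resampling argument of Bassily et al. (2016).

## 3. Problem Setup and High-level Approach

Let $D$ be an unknown distribution on a finite set $\mathcal Z$ of examples. No upper bound below depends on $|\mathcal Z|$. Write $d$ for Hamming distance, and $\nu(f)$ for the mean of $f$ under a distribution $\nu$.

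Each model induces a metric $q:\mathcal Z^m\to[0,1]$ with a population value $M\in[0,1]$, where lower is better. We consider two classes of metrics.

- The metric has **bounded differences** if $|q(T)-q(T')|\le d(T,T')/m$ for all $T,T'$. Its value is $M=D^m(q)$.
- The metric is **$(s,\alpha)$-robust** with value $M$ if, with probability at least $2/3$ over $T\sim D^m$, every $T'$ with $d(T,T')<s$ satisfies $|q(T')-M|<\alpha$. Here $1\le s\le m$.

**Example 1 (Ranking metrics).** Pairwise ranking error, and precision on a fixed top fraction of the batch, have bounded differences after rescaling by a constant.

**Example 2 (Classification metrics).** The F-measure and G-mean are locally Lipschitz in the confusion matrix when the class proportions and rates are bounded away from zero. They are then robust with $m=O(\alpha^{-2})$ and $s=\Omega(\alpha m)$.

**Example 3 (Downstream decisions).** Suppose a model assigns a weight in $[0,1]$ to each pair of users. The weight of the best matching in a batch, divided by $m$, has bounded differences.

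An optimizer submits metrics one at a time. It may know $D$ and have unlimited computation, but it sees the validation set only through our answers. The notation $\tilde O$ hides polylogarithmic factors in $m$, $Q$, $1/\alpha$ and $1/\beta$, where $\beta$ is the failure probability.

### 3.1 Reformulation with Tests

An **$(m,s)$-test**, for $1\le s\le m$, is a function $\phi:\mathcal Z^m\to[0,1]$ with $|\phi(T)-\phi(T')|\le d(T,T')/s$. Write $\mu(\phi)=D^m(\phi)$.

A **validator** receives at most $Q$ adaptively chosen tests and answers each with a bit. It stops once it has answered 1 on $B\le Q$ tests. It is *correct* if it does not abort, answers 1 whenever $\mu(\phi)\ge2/3$, and answers 0 whenever $\mu(\phi)\le1/3$.

**Lemma 1 (From metrics to tests).** *For either class of metrics, every $\alpha\in(0,1)$ and every threshold $y$, there is a test $\phi$ such that*
$$M\le y-\alpha\ \Rightarrow\ \mu(\phi)\ge\tfrac23,\qquad M\ge y+\alpha\ \Rightarrow\ \mu(\phi)\le\tfrac13 .$$
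*For a bounded-difference metric, $\phi$ is an $(m',\alpha m')$-test with $m'=m\lceil1/(m\alpha^2)\rceil$. For an $(s,\alpha)$-robust metric, it is an $(m,s)$-test.*

In the first case, $\phi$ only evaluates $q$ on the data it is given. In the second, it searches over nearby batches.

### 3.2 High-level Approach

At the end of an interaction, let $A$ be the set of batches on which every submitted test is accurate. After some averaging, a fresh batch lies in $A$ with high probability. A batch from the validation set need not, because $A$ depends on that set. We aim to learn a distribution over batches of validation examples that is concentrated near $A$.

There are three difficulties. First, such a distribution must exist and have small relative entropy, although $A$ has no structure. Second, learning it requires feedback, and the data that supplies the feedback becomes biased in turn. Third, the error must not double each time the construction is iterated.

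## 4. A Cascade of Validation Sets

We address these difficulties in order.

### 4.1 Good Batches Survive

A *panel* is a list $S=((z_i^0,z_i^1))_{i\le k}$ of $k$ pairs of independent examples from $D$. A selection $\sigma\in\{0,1\}^k$ gives the batch $S_\sigma=(z_i^{\sigma_i})_{i\le k}$. For nonempty $A\subseteq\mathcal Z^k$, define
$$K_A(S)=-\log\Big(2^{-k}\sum_\sigma e^{-d(S_\sigma,A)}\Big).$$
The distribution $\pi(\sigma)\propto e^{-d(S_\sigma,A)}$ satisfies
$$\mathrm{KL}(\pi\,\|\,\mathrm{uniform})+\mathbf E_{\sigma\sim\pi}\,d(S_\sigma,A)=K_A(S).\tag{1}$$
Thus $K_A(S)$ bounds both the cost of learning $\pi$ and the distance of its batches from $A$.

**Lemma 2 (Selection inequality).** *For every $k$ and every $A\subseteq\mathcal Z^k$ with $D^k(A)>0$,*
$$\mathbf E_S\,e^{K_A(S)/6}\le\frac1{D^k(A)}.$$

The distance from a single random batch to a set of probability $1/2$ can be of order $\sqrt k$. A choice between two examples in each position reduces it to a constant, at constant cost in relative entropy.

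### 4.2 Noisy Comparisons

Let $\Lambda=C\log(2mQ/\beta)$ for a sufficiently large absolute constant $C$. Given a tolerance $\gamma\le1/100$, put $\ell=\lceil\Lambda/\gamma^2\rceil$. Let $\bar\phi:\mathcal Z^{\ell m}\to[0,1]$ be the average of $\phi$ over $\ell$ disjoint blocks. It is an $(\ell m,\ell s)$-test, and Hoeffding's inequality gives, for every distribution $\nu$,
$$\Pr_{T\sim\nu^{\ell m}}\big[|\bar\phi(T)-\nu^m(\phi)|>\gamma\big]\le e^{-\Lambda}.\tag{2}$$

Let $\mathrm{Coin}(x)$ return 1 with probability $1/(1+e^{-\Lambda x/\gamma})$, and 0 otherwise. A coin *errs* if it returns 1 when $x<-\gamma$, or 0 when $x>\gamma$. This has probability at most $e^{-\Lambda}$. The logarithms of both outcome probabilities are $(\Lambda/\gamma)$-Lipschitz in $x$.

**Lemma 3 (Charging to ones).** *Let $R,R'$ be the laws of two adaptive bit sequences with the same bounded stopping rule. Suppose the past determines whether a step is sensitive. On sensitive steps, the conditional probabilities of each outcome under $R$ and $R'$ are positive and within a factor $e^{\epsilon}$ of each other. On other steps they are equal. If every sequence has at most $b$ sensitive steps with outcome 1, then for $2\le\lambda\le1/(10\epsilon)$,*
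$$\mathbf E_{R'}(R/R')^\lambda\le\exp(2\lambda^2\epsilon^2b).$$

### 4.3 The Cascade

Set
$$L=\lceil\log_2 2B\rceil,\qquad\gamma=\frac1{100L},\qquad N=\Big\lceil\frac{\Lambda}{\gamma^3}\Big(1+\sqrt{B/s}\Big)\Big\rceil,\qquad H=50\,\ell\,2^L .$$
The validator has $L$ levels. Each level holds $N$ independent panels of $\ell m$ pairs, and each panel keeps a distribution $w$ over its selections. There are also $50\ell+1$ independent *reserve batches* of size $\ell m$, of which one, $F$, is in use at any time.

For the current test, let $p_j$ be the average of $\mathbf E_{\sigma\sim w}\bar\phi(S_\sigma)$ over the panels of level $j$, and let $p_{L+1}=\bar\phi(F)$. To *tilt a level by $h$* is to multiply each of its weights $w(\sigma)$ by $e^{h\bar\phi(S_\sigma)}$ and renormalize within each panel.

> **Algorithm 1: Cascade validator**
>
> Initialize every $w$ to be uniform, and set a counter to zero. On each test $\phi$:
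>
> 1. For $j=1,\dots,L$ and $\xi=\pm1$, draw $\mathrm{Coin}(\xi(p_{j+1}-p_j)-7\gamma)$. At the first outcome 1, go to step 2 with that $(j,\xi)$. If there is none, go to step 3.
> 2. **Correct.** Tilt level $j$ by $\xi\gamma$. If $j<L$, tilt level $j+1$ by $-\xi\gamma/2$. If $j=L$, replace $F$ by an unused reserve batch. Add $2^j$ to the counter, and abort if it is at least $H$. Otherwise restart step 1.
> 3. **Answer** $\mathrm{Coin}(p_1-1/2)$.

When two levels disagree, we do not know which is wrong. Moving both lets one potential function measure progress, so the errors add across levels instead of doubling.

### 4.4 Validity Guarantee

**Theorem 1 (Validity of Algorithm 1).** *For every $D$ and every optimizer submitting $(m,s)$-tests, Algorithm 1 is correct with probability at least $1-\beta$. It uses*
$$O\Big(\Lambda^2L^6\,m\big(1+\sqrt{B/s}\big)\Big)$$
*examples.*

The proof has two parts. The counter limits the number of corrections that involve each level, so Lemmas 2 and 3 bound $K_A$ for every panel. A potential argument then shows that the counter never reaches its limit.

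**Remark 1 (Role of robustness).** The batches that survive are close to $A$ but need not lie in it. The parameter $s$ is used only to absorb this distance.

## 5. Adaptive Linear Surrogates

Algorithm 1 keeps exponentially many weights. We now give an efficient method with one weight per example, which also uses less data when $B$ is large. Throughout this section, $\eta=s/m$ and $\gamma=1/100$.

### 5.1 Linearizing a Black-box Test

Suppose a test has different means under $D$ and under a distribution $Y$. A hybrid argument produces a per-example surrogate that separates the two distributions.

**Lemma 4 (Linear surrogate).** *Draw $y\sim Y^m$, $z\sim D^m$ and a uniform $i\in\{1,\dots,m\}$ independently, and define*
$$g(x)=s\big[\phi(y_{<i},x,z_{>i})-\phi(y_{<i},z_i,z_{>i})\big].\tag{3}$$
*Then $|g|\le1$, $\mathbf E\,D(g)=0$, and $\mathbf E\,Y(g)=\eta\,(Y^m(\phi)-\mu(\phi))$.*

We use these surrogates as gradients for the example weights. The next lemma shows that a constant level of privacy leaves a bias that bounded weights can undo. Recall that an algorithm is $(\epsilon,\delta)$-differentially private if changing one example changes the probability $p$ of any event to at most $e^\epsilon p+\delta$.

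**Lemma 5 (Repairable bias).** *Let $f:\mathcal Z\to[-1,1]$ be computed by a $(1/10,\delta)$-differentially private algorithm, with $\delta\le1/2$, from $n$ independent examples from $D$ with empirical distribution $P$. With probability at least $1-n\delta$,*
$$P\big(f-\tfrac12|f|\big)\le D(f)+\frac{20\log(1/\delta)}n .$$

### 5.2 The Reweighting Method

For sufficiently large absolute constants $C_1,C_2$, set
$$J=\lceil C_1\Lambda/\eta^2\rceil,\qquad n_0=\big\lceil C_2\big(mJ+\Lambda^2\sqrt{B+J}/\eta\big)\big\rceil .$$
The data consists of a pool of $n_0$ examples, $J$ reserve batches of size $\ell m$, and $J$ *donor batches* of size $m$. The validator maintains a function $w:\mathcal Z\to[1/2,3/2]$, which it needs to store only on the pool. Let $P$ be the empirical distribution of the current pool, and let $Y(f)=P(wf)/P(w)$.

> **Algorithm 2: Surrogate validator**
>
> Initialize $w\equiv1$, and let $F$ be the first reserve batch. On each test $\phi$:
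>
> 1. **Guess.** Draw $T\sim Y^{\ell m}$ and $a=\mathrm{Coin}(\bar\phi(T)-1/2)$.
> 2. **Check.** If $a=1$ and $\bar\phi(F)\ge2/5$, or $a=0$ and $\bar\phi(F)\le3/5$, answer $a$ and go to the next test.
> 3. **Linearize.** Draw $6m$ pool indices uniformly with replacement, and accept each drawn example $x$ with probability $2w(x)/3$. If fewer than $m$ are accepted, put $g=0$. Otherwise let $g$ be $2a-1$ times the function (3), where $y$ lists the first $m$ accepted examples and $z$ is an unused donor batch.
> 4. **Update.** Replace $w$ by $w-g/(2\sqrt J)$, clipped to $[1/2,3/2]$. Delete all the drawn indices from the pool. Abort if this is the $J$-th update. Otherwise replace $F$ by an unused reserve batch and answer $1-a$.

**Theorem 2 (Validity of Algorithm 2).** *For every $D$ and every optimizer submitting $(m,s)$-tests, Algorithm 2 is correct with probability at least $1-\beta$. It uses*
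$$O\Big(\frac{\Lambda^2\sqrt B}{\eta}+\frac{\Lambda^3m}{\eta^2}\Big)$$
*examples, and runs in polynomial time given black-box evaluations of the tests.*

## 6. Sample Complexity of Black-box Metrics

Combining the validators with Lemma 1 gives the main result.

**Theorem 3 (Upper bounds).** *Let $m_\alpha=m+\alpha^{-2}$. For $Q$ adaptively chosen metrics, each of the following can be achieved with probability at least $1-\beta$.*

*(a) For bounded-difference metrics, $\tilde O(m_\alpha)$ examples suffice to maintain, at all times, a model within $3\alpha$ of the best submitted so far, together with an estimate of the best value within $2\alpha$.*

*(b) For bounded-difference metrics, all $Q$ values can be reported within $2\alpha$ from*
$$\tilde O\Big(m_\alpha+\min\Big\{\sqrt{\frac{m_\alpha Q}{\alpha}},\ \frac{\sqrt Q}\alpha+\frac{m_\alpha}{\alpha^2}\Big\}\Big)$$
*examples. The second bound in the minimum is attained in polynomial time.*

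*(c) For $(s,\alpha)$-robust metrics, all $Q$ values can be reported within $2\alpha$ from*
$$\tilde O\Big(m+\min\Big\{m\sqrt{\frac Qs},\ \frac{m\sqrt Q}s+\frac{m^3}{s^2}\Big\}\Big)$$
*examples.*

Part (a) covers any optimizer that proposes models and keeps improvements. Parts (b) and (c) cover optimizers that need every value, such as the perturbation methods of Jiang et al. (2020).

**Theorem 4 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for $\alpha\le c$, $\beta\le1/20$ and sufficiently large $\mathcal Z$.*

*(a) Estimating one bounded-difference metric within $2\alpha$ requires $c\,m_\alpha$ examples.*

*(b) Estimating $Q\ge1/c$ such metrics within $2\alpha$ requires $c\sqrt Q/\alpha$ examples.*

*(c) For $s\le cm$ and $B=Q\ge1/c$, a validator for $(m,s)$-tests requires $c\,m\sqrt Q/s$ examples.*

Parts (b) and (c) are direct consequences of Steinke and Ullman (2015). Up to logarithms, Theorem 3(a) is therefore optimal for all $m$ and $\alpha$. Theorem 3(b) is optimal when $Q\le\alpha m_\alpha$ and when $Q\ge m_\alpha^2/\alpha^2$. Part (c) of Theorem 4 shows that robustness is needed: for constant $s$, the cost $m\sqrt Q$ is unavoidable.

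## 7. Discussion

Tracking the best model under a bounded-difference metric needs essentially no more validation data than evaluating one model. Neither the formula of the metric nor a low-dimensional representation of it is required.

We leave two questions open. First, our bounds for reporting all values do not match for intermediate $Q$. With $\tilde O(m)$ examples, the number of $(m,s)$-tests that can be answered lies between $s$ and $s^2$, up to logarithms. Second, Theorem 3(a) relies on Algorithm 1, which takes exponential time. We do not know whether polynomially many black-box evaluations can achieve the same validation size.

## Appendix A. Proofs for Lemmas and Theorems

**Notation.** We write $\mathrm{clip}$ for truncation to $[0,1]$. In the upper bounds we condition on the optimizer's randomness, so the optimizer is deterministic.

### A.1 Proof of Lemma 1

For a bounded-difference metric, let $\bar q$ average $q$ over $m'/m$ disjoint blocks. Changing one example moves $\bar q$ by at most $1/m'$, so its variance in each coordinate is at most $1/(4m'^2)$. The Efron–Stein inequality gives $\mathbf E|\bar q-M|\le1/(2\sqrt{m'})\le\alpha/2$. Set
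$$\phi=\mathrm{clip}\Big(\frac12+\frac{y-\bar q}{2\alpha}\Big).$$
This is an $(m',\alpha m')$-test. If $M\le y-\alpha$, then $\phi\ge1-|\bar q-M|/(2\alpha)$, so $\mu(\phi)\ge3/4$. The other case is symmetric.

For a robust metric, set $\phi(T)=\min\{1,\ d(T,\{q>y\})/s\}$, where the distance to the empty set is infinite. This is an $(m,s)$-test. On the event in the definition of robustness, it equals 1 if $M\le y-\alpha$, and 0 if $M\ge y+\alpha$. ∎

### A.2 Proof of Lemma 2

We first prove a one-dimensional inequality. If $X,X'$ are independent and identically distributed in $[e^{-1/6},1]$, then
$$\mathbf E\Big(\frac{X^6+X'^6}2\Big)^{-1/6}\le\frac1{\mathbf EX}.\tag{4}$$
Put $U=(X+X')/2$, $\Delta=(X-X')/2$ and $t=\Delta/U$, so that $|t|\le\tanh(1/12)\le1/12$. The binomial expansion gives $(X^6+X'^6)/2\ge U^6(1+15t^2)$. By convexity of $x\mapsto(1+x)^{-1/6}$,
$$(1+15t^2)^{-1/6}\le1-\tfrac52t^2(1+15t^2)^{-7/6}\le1-2t^2 .$$
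Since $U\le1$, the integrand in (4) is at most $1/U-2\Delta^2$. With $u=\mathbf EX$,
$$\mathbf E\frac1U=\frac1u+\mathbf E\frac{(U-u)^2}{u^2U}\le\frac1u+e^{1/2}\,\mathrm{Var}\,U .$$
Now $\mathrm{Var}\,U=\mathbf E\Delta^2$ and $e^{1/2}<2$, which proves (4).

Write $V_A=e^{-K_A}$. We show $\mathbf E V_A^{-1/6}\le1/D^k(A)$ by induction on $k$, the case $k=0$ being trivial. Let $A_z=\{T\in\mathcal Z^{k-1}:(T,z)\in A\}$, let $A_*=\bigcup_zA_z$, and put $\rho=D^{k-1}(A_*)$. Then
$$d((T,z),A)\le\min\{d(T,A_z),\ 1+d(T,A_*)\}.\tag{5}$$

Let $S'$ denote the first $k-1$ pairs, and put $h(z)=\max\{D^{k-1}(A_z)/\rho,\ e^{-1/6}\}$. Define $W_z=V_{A_z}(S')$ if the first term attains this maximum, and $W_z=e^{-1}V_{A_*}(S')$ otherwise. In either case the induction hypothesis gives
$$\mathbf E_{S'}W_z^{-1/6}\le\frac1{\rho\,h(z)}.$$

If the last pair is $(z,z')$, then (5) gives $V_A(S)\ge(W_z+W_{z'})/2$. The power mean $(x,x')\mapsto((x^{-6}+x'^{-6})/2)^{-1/6}$ is concave and increasing on positive arguments. Applying Jensen's inequality at $(W_z^{-1/6},W_{z'}^{-1/6})$ yields
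$$\mathbf E_{S'}V_A(S)^{-1/6}\le\frac1\rho\Big(\frac{h(z)^6+h(z')^6}2\Big)^{-1/6}.$$
Average over $z,z'$ and use (4). The result is at most $1/(\rho\,D(h))$, and $\rho\,D(h)\ge D^k(A)$. ∎

### A.3 Proof of Lemma 3

Fix a sensitive step and its past. Let $p,p'$ be the probabilities of outcome 1 under $R,R'$. Let $a$ be the outcome and $r$ its likelihood ratio. Under $R'$ we have $\mathbf Er=1$. Since $|p-p'|\le(e^\epsilon-1)\min\{p',1-p'\}$,
$$\mathbf E(r-1)^2=\frac{(p-p')^2}{p'(1-p')}\le2(e^\epsilon-1)^2p'.$$
Taylor's theorem, with $\epsilon\le1/20$ and $\lambda\epsilon\le1/10$, gives
$$\mathbf Er^\lambda\le1+\tfrac12\lambda^2e^{\lambda\epsilon}\,\mathbf E(r-1)^2\le1+1.2\,\lambda^2\epsilon^2p'.$$
Put $\theta=2\lambda^2\epsilon^2\le0.02$. Then
$$\mathbf E\big[r^\lambda e^{-\theta a}\big]\le1+0.6\,\theta p'-p'e^{-\lambda\epsilon}(1-e^{-\theta})\le1 .$$
So the product of $r^\lambda e^{-\theta a}$ over sensitive steps is a supermartingale under $R'$. Its final value is at least $(R/R')^\lambda e^{-\theta b}$. ∎

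### A.4 Proof of Theorem 1

The algorithm uses $(2LN+50\ell+1)\ell m$ examples, which is the stated order. Since $2^j$ divides $H$, every run makes at most $H/2^j$ corrections with index $j$. In particular the reserve batches never run out, and at most $3L(Q+H)$ coins are drawn.

**Reserve batches.** Fix one reserve batch. Consider a modified run in which, once this batch is installed, all coins with $j=L$ in step 1 return 0. The modified run is independent of the batch. Under the natural coupling, it agrees with the real run until the batch is replaced. So the tests on which the batch is used belong to a list of at most $Q$ tests that is independent of it. By (2), except with probability $(50\ell+1)Qe^{-\Lambda}$,
$$|p_{L+1}-\mu(\phi)|\le\gamma\quad\text{throughout the run.}\tag{6}$$

**Panels.** Let $W$ be the sequence of all coin outcomes. It determines the submitted tests and all tilts. Define
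$$A(W)=\{T\in\mathcal Z^{\ell m}:|\bar\phi(T)-\mu(\phi)|\le\gamma\text{ for every submitted }\phi\}.$$
By (2), $D^{\ell m}(A(W))\ge1-Qe^{-\Lambda}\ge1/2$ for every $W$.

Fix a panel $S$ of level $j$. Let $R$ be the law of $W$ given all the data, and let $R'$ be its law when $S$ is replaced by an independent copy. Given the past outcomes, this replacement changes $p_j$ by at most $1/N$ and changes no other prediction. The sensitive coins are those with index $j-1$ or $j$, where index 0 means the answer coin. As $B\le H$, at most $3H/2^j$ of them return 1. Lemma 3 applies with $\lambda=2$ and
$$\epsilon=\frac\Lambda{\gamma N}\le\gamma^2\min\{1,\sqrt{s/B}\},$$
and gives $\mathbf E_{R'}(R/R')^2\le\exp(24\epsilon^2H2^{-j})$.

A sequence $W'$ drawn from $R'$ is independent of $S$. A change of measure, the Cauchy–Schwarz inequality and Lemma 2 therefore give
$$\mathbf E\,e^{K_{A(W)}(S)/12}=\mathbf E\Big[\frac{R(W')}{R'(W')}\,e^{K_{A(W')}(S)/12}\Big]\le\sqrt2\,\exp(12\epsilon^2H2^{-j}).$$
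By Markov's inequality, except with probability $2LNe^{-\Lambda}$, every panel of every level $j$ satisfies
$$K_{A(W)}(S)\le K_j:=144\,\epsilon^2H2^{-j}+12\Lambda.\tag{7}$$
Using $H\le200\ell B$, $\Lambda\le\gamma^2\ell$ and $\gamma=1/(100L)$, we have
$$K_j\le14400\gamma^4\ell s+12\gamma^2\ell\le\gamma\ell s,\tag{8}$$
$$\sum_{j=1}^L2^jK_j\le144L\gamma^4H+24\Lambda2^L<\gamma^2H.\tag{9}$$

From now on, assume that (6) and (7) hold and that no coin errs. The total failure probability is $e^{-\Lambda}$ times a polynomial in $Q$ and $\Lambda$, which is at most $\beta$ for large $C$. The rest of the argument is deterministic.

**The counter stays below $H$.** For each panel, let $\pi$ be the distribution in (1) with $A=A(W)$. By (1), (7) and (8), every submitted test satisfies
$$\big|\mathbf E_\pi\bar\phi(S_\sigma)-\mu(\phi)\big|\le\gamma+\frac{\mathbf E_\pi d(S_\sigma,A)}{\ell s}\le2\gamma .$$
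For the current test, let $c_j$ be the average of $\mathbf E_\pi\bar\phi(S_\sigma)$ over level $j$, and put $c_{L+1}=p_{L+1}$. Then $|c_{j+1}-c_j|\le4\gamma$ for all $j\le L$. Define
$$\Psi=\sum_{j=1}^L\frac{2^j}N\sum_{\text{panels of level }j}\mathrm{KL}(\pi\,\|\,w)\ \ge0 .$$
Initially $\Psi<\gamma^2H$, by (1), (7) and (9).

By Hoeffding's lemma, a tilt by $h$ changes the divergence of a panel by
$$\log\mathbf E_we^{h\bar\phi}-h\,\mathbf E_\pi\bar\phi\le h\,(\mathbf E_w\bar\phi-\mathbf E_\pi\bar\phi)+h^2/8 .$$
At a correction $(j,\xi)$ we have $\xi(p_{j+1}-p_j)\ge6\gamma$, since the coin did not err. Hence $\Psi$ changes by at most
$$2^j\gamma\,\xi\big[(p_j-c_j)-(p_{j+1}-c_{j+1})\big]+\tfrac3{16}2^j\gamma^2\le2^j\gamma^2\big(-6+4+\tfrac3{16}\big)\le-2^j\gamma^2 .$$
This includes $j=L$, where $p_{L+1}-c_{L+1}=0$. Thus $\gamma^2$ times the counter never exceeds the initial value of $\Psi$, and the algorithm does not abort.

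**The answers are correct.** When step 3 is reached, $|p_{j+1}-p_j|\le8\gamma$ for all $j$. With (6), this gives $|p_1-\mu(\phi)|\le9L\gamma=0.09$. Since $1/6-0.09>\gamma$, the answer coin returns 1 if $\mu(\phi)\ge2/3$, and 0 if $\mu(\phi)\le1/3$. ∎

### A.5 Proof of Lemma 4

The two batches in (3) differ in at most one position, so $|g|\le1$. If $x\sim D$, they have the same law, so $\mathbf E\,D(g)=0$. Put $v_i=\mathbf E\,\phi(y_{\le i},z_{>i})$. Then
$$\mathbf E\,Y(g)=\frac sm\sum_{i=1}^m(v_i-v_{i-1})=\eta\,(Y^m(\phi)-\mu(\phi)).\qquad∎$$

### A.6 Proof of Lemma 5

Let the examples be $x_1,\dots,x_n$, and write $f=f_+-f_-$. Define
$$Z=\sum_{i=1}^n\big[\tfrac12f_+(x_i)-\tfrac32f_-(x_i)-D(f)\big],\qquad G(t)=\min\{1,\delta e^{t/20}\}.$$
Let $Z_i$ be the sum without its $i$-th term. Each term has absolute value at most $5/2$, so $G(Z)$ and $G(Z_i)$ are within a factor $e^{1/8}$.

Take $h\in\{f_+,f_-\}$. For fixed data, $h(x_i)G(Z_i)$ is a $[0,1]$-valued function of the output. Run the algorithm with $x_i$ replaced by an independent copy, but still evaluate $h$ at $x_i$. The expectation of this function becomes $\mathbf E[D(h)G(Z_i)]$. By privacy, each of $\mathbf E[h(x_i)G(Z_i)]$ and $\mathbf E[D(h)G(Z_i)]$ is at most $e^{1/10}$ times the other, plus $\delta$. Since $e^{1/10+1/4}<3/2$,
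$$\mathbf E[h(x_i)G(Z)]\le\tfrac32\mathbf E[D(h)G(Z)]+2\delta,\qquad\mathbf E[D(h)G(Z)]\le\tfrac32\mathbf E[h(x_i)G(Z)]+2\delta .$$

Use the first inequality for $f_+$ and the second for $f_-$, and sum over $i$. This gives $\mathbf E[ZG(Z)]\le3n\delta$. When $Z<0$ we have $ZG(Z)\ge-\frac52n\delta$. When $Z\ge t_0:=20\log(1/\delta)$ we have $G(Z)=1$. Hence $t_0\Pr[Z\ge t_0]\le\frac{11}2n\delta$, and the claim follows because $t_0>13$. ∎

### A.7 Proof of Theorem 2

The algorithm uses $n_0+J(\ell+1)m$ examples. It makes $2\ell$ evaluations of $\phi$ per test and at most $n_0+1$ per update. This gives the stated sample size and running time.

**Accuracy before an abort.** Let $\mathcal E$ be the event that no coin errs and that, at every test,
$$|\bar\phi(T)-Y^m(\phi)|\le\gamma\quad\text{and}\quad|\bar\phi(F)-\mu(\phi)|\le\gamma .$$
The first inequality is controlled by (2). For the second, argue as for (6), using a modified run in which the installed reserve batch accepts every guess. Thus $\mathcal E$ fails with probability at most $(J+2)Qe^{-\Lambda}$.

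On $\mathcal E$ every answer is correct, because the answer is 1 whenever $\bar\phi(F)>3/5$ and 0 whenever $\bar\phi(F)<2/5$. Moreover, every update satisfies
$$(2a-1)\big(Y^m(\phi)-\mu(\phi)\big)\ge\tfrac1{10}-3\gamma\ge\tfrac1{15}.\tag{10}$$
It remains to show that $J$ updates are unlikely.

Let $P_t$ and $w_t$ be the pool distribution and weights just before update $t$, and let $g_t$ be its surrogate. Put
$$X_t=P_t(w_tg_t)-D(g_t)\in[-5/2,5/2].$$
If update $t$ never occurs, put $g_t=0$ and $X_t=0$.

**A lower bound on the $X_t$.** Each draw in step 3 is accepted with probability at least $1/3$. By Markov's inequality, $6m$ draws yield $m$ acceptances with probability at least $1/2$. Given that they do, $y\sim Y^m$. Condition on the pool and on the run up to the start of update $t$. If (10) holds, then Lemma 4 and $P_t(w_t)\ge1/2$ show that $X_t$ has conditional mean at least $\eta/60$. By Azuma's inequality, except with probability $e^{-\Lambda}$, a run in $\mathcal E$ with $J$ updates has
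$$\frac1J\sum_tX_t\ge\frac\eta{60}-4\sqrt{\Lambda/J}.\tag{11}$$

**Privacy of the core.** The index draws in step 3 do not depend on the data, so we may generate them in advance for all $J$ updates. Call the indices that are never drawn the *core*, and let $P_*$ be its empirical distribution. The core has at least $n_0-6mJ\ge n_0/2$ elements.

Condition on all data outside the core and on all randomness used in step 3. The core examples remain independent draws from $D$. The tests, surrogates and weight functions are now determined by the guesses $a$. At most $B+J$ guesses equal 1, since each such guess causes either an answer 1 or an update.

Fix the past guesses and change one core example. Its index has probability at most $6/n_0$ under $Y$, both before and after the change, and the other indices keep their relative weights. So $Y$ moves by at most $6/n_0$ in total variation.

As a function of one coordinate of $T$, the probability of either coin outcome varies by a factor of at most $e^\kappa$, where $\kappa=\Lambda/(\gamma\ell s)\le1$. This remains true after averaging over the other coordinates. Changing the law of one coordinate therefore multiplies the outcome probability by at most
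$$1+\frac6{n_0}(e^\kappa-1)\le e^{12\kappa/n_0}.$$
Over all $\ell m$ coordinates the factor is at most $e^\epsilon$, where $\epsilon=1200\Lambda/(\eta n_0)$.

Take $\lambda=10\Lambda+11$. For large $C_2$ we have $2\lambda^2\epsilon^2(B+J)\le1$ and $\lambda\epsilon\le1/10$. Let $R,R'$ be the laws of the guesses before and after the change. Lemma 3 and Markov's inequality give
$$\Pr_R\big[R/R'>e^{1/10}\big]\le e^{-(\lambda-1)/10}\,\mathbf E_{R'}(R/R')^\lambda\le e^{-\Lambda}.$$
Thus $f=\frac1J\sum_tg_t$ is a $(1/10,e^{-\Lambda})$-differentially private function of the core. By Lemma 5, except with probability $n_0e^{-\Lambda}$,
$$P_*\big(f-\tfrac12|f|\big)-D(f)\le40\Lambda/n_0.\tag{12}$$

**An upper bound on the $X_t$.** Put $h=1/(2\sqrt J)$. For every $x$ and every $u\in[1/2,3/2]$, clipping does not increase the distance to $u$, so
$$(w_{t+1}(x)-u)^2\le(w_t(x)-u)^2-2h\,g_t(x)(w_t(x)-u)+h^2 .$$
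Sum over $t$ and choose $u=1-\frac12\operatorname{sign}f(x)$. This yields the pointwise bound
$$\frac1J\sum_tw_tg_t\le f-\tfrac12|f|+\frac1{2\sqrt J}.\tag{13}$$

We next compare $P_t$ with $P_*$. The function $w_tg_t$ takes values in $[-3/2,3/2]$, so the deletions at update $t$ change its pool average by at most $36m/n_0$. Now condition on all the data, on the run through update $t$, and on the size of the core, but not on the later index draws. By symmetry, the core is a uniformly random subset of the remaining pool. Hoeffding's inequality for sampling without replacement shows that, except with probability $2Je^{-\Lambda}$,
$$|P_t(w_tg_t)-P_*(w_tg_t)|\le\frac{36m}{n_0}+3\sqrt{\frac\Lambda{n_0}}\quad\text{for all }t.\tag{14}$$

Combining (12)–(14), a run with $J$ updates has
$$\frac1J\sum_tX_t\le\frac{40\Lambda+36m}{n_0}+3\sqrt{\frac\Lambda{n_0}}+\frac1{2\sqrt J}.$$
Since $J\ge C_1\Lambda/\eta^2$ and $n_0\ge C_2mJ$, this contradicts (11) for large $C_1,C_2$. As $1/\eta\le m$, the total failure probability is $e^{-\Lambda}$ times a polynomial in $m$, $Q$ and $\Lambda$. This is at most $\beta$ for large $C$. ∎

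### A.8 Proof of Theorem 3

Suppose the validator is correct. By Lemma 1, an answer 1 at threshold $y$ implies $M<y+\alpha$, and an answer 0 implies $M>y-\alpha$.

For (a), we use the ladder of Blum and Hardt (2015). Start with $r=1$ and take the first model as the incumbent. For each submitted model, while $r>0$, test the threshold $r-\alpha$. On answer 1, decrease $r$ by $\alpha$, make this model the incumbent, and repeat. On answer 0, move to the next model.

After each submission, the incumbent has value at most $r+\alpha$, and every submitted model has value at least $r-2\alpha$. This gives both guarantees. There are at most $B=\lceil1/\alpha\rceil$ answers 1, among at most $Q+B$ tests. The tests have $m'\le m_\alpha$ and $s=\alpha m'\ge1/\alpha$. Hence $B/s\le2$, and Theorem 1 uses $\tilde O(m_\alpha)$ examples.

For (b) and (c), run a binary search for each metric. It maintains an interval $[u,v]$ with $M\in[u-\alpha,v+\alpha]$, and after $\lceil\log_2(1/\alpha)\rceil$ tests the midpoint is within $2\alpha$ of $M$. Apply Theorem 1 or Theorem 2 with both budgets equal to $Q\lceil\log_2(1/\alpha)\rceil$. The tests have parameters $(m',\alpha m')$ in (b) and $(m,s)$ in (c). ∎

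### A.9 Proof of Theorem 4

**(a)** Estimating the bias of a coin requires $\Omega(\alpha^{-2})$ examples. For the dependence on $m\ge2$, let $k=\lfloor m/2\rfloor$ and $\mathcal Z=\mathbb F^2$ for a large finite field $\mathbb F$. Let $q(T)$ be the smallest fraction of points of $T$ that lie off the graph of a polynomial of degree less than $k$. This metric has bounded differences.

If $D$ is uniform on the graph of such a polynomial, then $M=0$. If $D$ is uniform on $\mathbb F^2$, the probability that some $k+1$ of the $m$ points lie on one such graph tends to zero as $|\mathbb F|\to\infty$, so $M\ge1/2-o(1)$. A uniformly random polynomial of degree less than $k$ takes independent uniform values at any $k$ distinct arguments. So with at most $k$ examples, the two cases are within $o(1)$ in total variation and cannot be distinguished.

**(b) and (c)** We use the following result of Steinke and Ullman (2015, Theorem 1.2 and Section 3.6). There is $c_0>0$ such that, for all large $k$ and on a large enough finite domain, no algorithm with at most $c_0\sqrt k$ examples from an unknown $D_0$ estimates the means of $k$ adaptively chosen $[0,1]$-valued functions within $1/10$ with probability $9/10$.

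Add a dummy point $\bot$ and let $D=(1-p)\delta_\bot+pD_0$. With probability at least $19/20$, simulating $n$ examples from $D$ consumes at most $20pn$ examples from $D_0$. So if $n$ examples from $D$ allow $\Omega(Q)$ such means to be estimated with probability $19/20$, then $n=\Omega(\sqrt Q/p)$.

For (b), take $p=20\alpha$ and extend each function $\psi$ by $\psi(\bot)=0$. Its batch average is a bounded-difference metric with value $pD_0(\psi)$. An error of $2\alpha$ in this value is an error of $1/10$ in $D_0(\psi)$.

For (c), take $p=C's/m$ for a large constant $C'$. Given $\psi$ and a threshold $y\in[0,1]$, put $u=y-\psi$ away from $\bot$, and $u(\bot)=0$. Then
$$\phi(z_1,\dots,z_m)=\mathrm{clip}\Big(\frac12+\frac1s\sum_iu(z_i)\Big)$$
is an $(m,s)$-test. The normalized sum has mean $C'(y-D_0(\psi))$ and variance at most $C'$. By Chebyshev's inequality, a correct answer determines the sign of $y-D_0(\psi)$ whenever its magnitude is at least $1/20$. A binary search with a constant number of tests then estimates $D_0(\psi)$ within $1/10$. ∎
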